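# Sharp recovery thresholds for overlapping communities in distribution-free weighted networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The weighted degree-corrected mixed membership (WDCMM) model prescribes the mean of each edge weight and leaves its distribution free. We find the exact limit of community recovery in this model when the only further information is a bound on the $p$-th central moments, $1<p\le2$. The bound may vary with the degrees and memberships of the endpoints. The limit is set by a divergence between node types that depends only on the means and the moment bounds. It gives the threshold for exact recovery of overlapping memberships, the optimal misclassification exponent, and the optimal entrywise error for continuous memberships, including its constant. A polynomial-time algorithm attains all three. The divergence has a closed form for every variance profile, and also for infinite-variance weights with a common moment bound.

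**Keywords:** overlapping community detection, weighted networks, exact recovery, heavy tails

## 1 Introduction

Community detection asks for the groups to which the nodes of a network belong. For un-weighted networks with overlapping groups, a standard model is the degree-corrected mixed membership model [2]. Spectral algorithms and optimal rates for it are given in [2, 3, 4].

For block models, even the constants are known. Exact recovery has a sharp threshold [5, 6], which in general is given by the Chernoff–Hellinger divergence [7]. Sharp results also cover degree correction [8], finitely many edge labels [9], and two smooth unknown weight densities [10]. Recent work treats geometric models with specified weight laws [11] and degree-corrected Poisson weights [12]. These results use a likelihood that is either given or learned from many edges sharing one law.

Qing [1] introduced the WDCMM model, which has no such likelihood. The main theorem of [1] bounds the node-wise error of a spectral algorithm in terms of the variances. Its constant is unspecified, and it needs a bound on the largest noise entry that finite variance does not imply. Gallagher et al. [13] compare weighted networks by a criterion built from means and variances, which comes from a Gaussian approximation. For the weaker goal of finding an estimate correlated with the truth, Ding, Hopkins and Steurer [14] reach the spectral threshold for a rank-one signal under finite variance, and Stephan and Massoulié [15] treat bounded and Gaussian weights. To our knowledge, the sharp limit of node-wise recovery has not been found for general variance profiles or for infinite variance. Our contributions are as follows.

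- We define a divergence $D$ between node types from the means and moment bounds alone, and compute it in closed form in the main cases.
- We give a polynomial-time algorithm that places every node in a set of $D$-diameter at most $(1+\epsilon)\log n$, whatever the weight distributions are.
- We prove a matching lower bound. Together these results determine the exact recovery threshold, the misclassification exponent and the optimal entrywise error.
- We show that, under finite variance, $D$ lies between the Gaussian criterion and twice that criterion. Thus the Gaussian approximation can only understate what is achievable against the worst weights.

Several ingredients have earlier sources. Refining a rough estimate node by node is standard [5–9]. Tests between convex sets of laws built from their affinity go back to Le Cam and Birgé; see [16], and see [17] for moment classes. Our test functions extend Catoni's influence function [18] and its infinite-variance version [19] to unequal moment bounds. Nishiyama [20] showed that two-point laws minimize $\alpha$-divergences under given means and variances, and Proposition 1(a) is a Poisson form of that fact. Our initial estimate uses Grothendieck's inequality as in [21] and the cone geometry of [3].

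Section 2 introduces the model and the divergence. Section 3 gives the algorithm. Section 4 states the main results with examples, and Section 5 concludes. The proofs are in the Appendix.

## 2 The WDCMM model with a moment bound

Fix the number of communities $K\ge2$ and an exponent $p\in(1,2]$, and put $q=p/(p-1)$. Let $\Pi$ be the $n\times K$ membership matrix, whose rows are probability vectors. Let $\theta(i)>0$ be the degree parameter of node $i$, and let $\rho>0$ be a sparsity parameter. The *type* of node $i$ is
$$x_i=\theta(i)\Pi(i,:)^\top/\sqrt\rho .$$
Its membership vector is $\pi(x_i)$, where $\pi(x)=x/\|x\|_1$. Let $X$ have rows $x_i^\top$, and let $P$ be a symmetric $K\times K$ matrix with unit diagonal.

**Definition 1.** A symmetric matrix $A$ with zero diagonal follows the WDCMM model with moment bound $v$ if the weights $A(i,j)$, $i<j$, are independent and
$$\mathbb E A(i,j)=\Omega(i,j):=\rho\,x_i^\top Px_j,\qquad \mathbb E|A(i,j)-\Omega(i,j)|^p\le\rho\,v_P(x_i,x_j).\tag{1}$$

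The laws may differ from edge to edge and may change with $n$. The variance bound $\gamma\theta(i)\theta(j)$ of [1] is the case $p=2$, $v_P(x,y)=\gamma\|x\|_1\|y\|_1$. Using the same $\rho$ twice in (1) is a choice of units: means of order $\mu$ and $p$-th moments of order $\sigma^p$ rescale to $\rho=(\mu/\sigma)^q$.

**Condition 1.** There are constants $c_0\in(0,1)$ and $L$ such that the following hold.

(a) $\rho\le1$, $n\rho\to\infty$, and the singular values of $P$ lie in $[c_0,1/c_0]$.

(b) All types lie in a fixed set $\mathcal X\subset\{x\ge0: c_0\le\|x\|_1\le1/c_0\}$. This set is a finite union of polytopes and is invariant under permutations of the coordinates. Each community $k$ has at least $c_0n$ pure nodes, that is, nodes with $\pi(x_i)=e_k$.

(c) For $\|P\|\le2/c_0$ and $x,y\in\mathcal X$, we have $v_P(x,y)=v_P(y,x)\in[c_0,1/c_0]$. The function $v$ is $L$-Lipschitz in $(P,x,y)$ and is unchanged when the communities are relabeled.

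The set $\mathcal X$ may allow all membership vectors, or only finitely many, such as equal shares in any subset of the communities. The matrix $P$ may have negative entries or be dis-assortative. The algorithm is given $K,p,\rho,c_0,\mathcal X$ and the function $v$. It is not given $P$, $\theta$, $\Pi$ or the weight laws.

We write $\|\cdot\|$ for the Euclidean or operator norm. Constants $c,C>0$ depend only on $K,p,c_0,L$ and $\mathcal X$. Terms $O(\cdot)$ and $o(\cdot)$ may also depend on fixed accuracy parameters. "With high probability" means with probability tending to one along every sequence of models satisfying (1) and Condition 1.

We now define the divergence. A *pair* consists of two positive measures $\nu_0,\nu_1$ with the same finite support in $\mathbb R\setminus\{0\}$. For $\alpha\in[0,1]$, put
$$H_\alpha(\nu_0,\nu_1)=\sum_z\big[(1-\alpha)\nu_0(z)+\alpha\nu_1(z)-\nu_0(z)^{1-\alpha}\nu_1(z)^\alpha\big].$$
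For $u,w>0$, let $h_\alpha(u,w)$ be the infimum of $H_\alpha$ over all pairs with
$$\sum_z z\,(\nu_1(z)-\nu_0(z))=1,\qquad\sum_z|z|^p\nu_0(z)\le u,\qquad\sum_z|z|^p\nu_1(z)\le w.\tag{2}$$
The measures describe the rates of rare jumps in a weight. So $h_\alpha$ is the least information that a unit change of the mean must reveal.

**Definition 2.** The *moment divergence* between $x,y\in\mathcal X$ is
$$D(x,y)=\sup_{\alpha\in[0,1]}\ \rho\sum_{j=1}^n\big|(y-x)^\top Px_j\big|^q\;h_\alpha\big(v_P(x,x_j),\,v_P(y,x_j)\big).\tag{3}$$

**Lemma 1.**

(a) The function $h_\alpha(u,w)=h_{1-\alpha}(w,u)$ is concave in $\alpha$ and homogeneous of degree $1-q$ in $(u,w)$. On compact subsets of $(0,\infty)^2$ it is bounded and Lipschitz, uniformly in $\alpha$. Also $h_{1/2}(u,w)\ge\frac14(u+w)^{1-q}$.

(b) For $\alpha\in(0,1)$ and $u,w>0$, there are $a\in\mathbb R$ and $b_0,b_1\ge0$ with $a-b_0u-b_1w=h_\alpha(u,w)$ such that
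$$f_0(z)=1+\frac{az+b_0|z|^p}{1-\alpha},\qquad f_1(z)=1+\frac{-az+b_1|z|^p}{\alpha}$$
are positive and satisfy $f_0(z)^{1-\alpha}f_1(z)^\alpha\ge1$ for all real $z$.

(c) Under Condition 1, $D$ is symmetric and continuous, and
$$c\,n\rho\|x-y\|^q\le D(x,y)\le C\,n\rho\|x-y\|^q.\tag{4}$$

**Proposition 1.**

(a) If $p=2$, then $h_\alpha(u,u)=\alpha(1-\alpha)/(2u)$, and for $u\ne w$,
$$h_\alpha(u,w)=\frac{(1-\alpha)u+\alpha w-u^{1-\alpha}w^\alpha}{(u-w)^2}.$$
In Lemma 1(b) one can take $a=2h_\alpha$, $b_0=-\partial_uh_\alpha$ and $b_1=-\partial_wh_\alpha$.

(b) For every $p\in(1,2]$, we have $\max_\alpha h_\alpha(u,u)=h_{1/2}(u,u)=\kappa_pu^{1-q}$, where $\kappa_2=1/8$ and
$$\kappa_p=(2-p)^{1-q/2}(4p)^{-q/2}\qquad(p<2).$$

## 3 Algorithm

The algorithm takes a level $t$ and a small constant $\zeta$ such that $1/\zeta$ is an even integer. Put
$$\delta=(n\rho)^{-1/q},\qquad\eta=\delta\,\min(t,n\rho)^{1/(2q)}.$$
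When $t\to\infty$, we have $\delta=o(\eta)$ and $\eta=o(1)$.

The main step compares two candidate types $y_0,y_1$ for node $i$. It uses preliminary estimates $\hat P$ and $\hat x_j$, and the weights $A(i,j)$ for $j$ in a set $J_i$. For $j\in J_i$, define
$$\Delta_j=(y_1-y_0)^\top\hat P\hat x_j,\qquad\beta_j=\rho|\Delta_j|^q,\qquad z_j=\operatorname{sgn}(\Delta_j)|\Delta_j|^{q-1}\big(A(i,j)-\rho\,y_0^\top\hat P\hat x_j\big).$$
Obtain $u_j$ and $w_j$ by rounding
$$v_{\hat P}(y_0,\hat x_j)\quad\text{and}\quad\big(v_{\hat P}(y_1,\hat x_j)^{1/p}+\beta_j^{1/q}\big)^p$$
up to multiples of $\zeta$. Set
$$\hat D_i(y_0,y_1)=\max_{\alpha\in\{\zeta,2\zeta,\dots,1-\zeta\}}\ \sum_{j\in J_i}\beta_jh_\alpha(u_j,w_j).$$
At a maximizing $\alpha$, take $a_j,b_{0j},b_{1j},f_{0j},f_{1j}$ from Lemma 1(b) applied to $(u_j,w_j)$. The scores of the two candidates are
$$\Lambda_0=\sum_{j\in J_i}\Big[\log f_{0j}(z_j)-\frac{\beta_jb_{0j}u_j}{1-\alpha}\Big],\qquad\Lambda_1=\sum_{j\in J_i}\Big[\log f_{1j}(z_j)-\frac{\beta_j(b_{1j}w_j-a_j)}{\alpha}\Big].$$
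The candidate with the larger score *loses*, with ties broken arbitrarily. By Lemma 1(b), for all values of the weights,
$$\max(\Lambda_0,\Lambda_1)\ge(1-\alpha)\Lambda_0+\alpha\Lambda_1\ge\hat D_i(y_0,y_1).\tag{5}$$

Consider first the oracle case $\hat P=P$, $\hat x_j=x_j$. If $x_i=y_k$, then (1) gives $\mathbb Ee^{\Lambda_k}\le1$. By (5), the true type loses with probability at most $e^{-\hat D_i}$, for every weight law. The real algorithm spends a small share of the edges on the preliminary estimates.

**Algorithm 1.**

1. *Splitting.* Assign each pair $\{i,j\}$ independently to $E_1$, $E_2$ or $E_3$, with probabilities $\zeta,\zeta,1-2\zeta$. Let $M_1,M_2$ be the adjacency matrices of $E_1,E_2$, and let $J_i=\{j:\{i,j\}\in E_3\}$.

2. *Subspace.* Clip the entries of $A$ to $[-\tau,\tau]$, where $\tau=(n\rho)^{1/p}$, and call the result $\bar A$. Put $T=\bar A\circ M_1/(\zeta\rho)$, where $\circ$ is the entrywise product. Let $\hat W$ be the Frobenius projection of $T$ on the convex set of matrices $(\langle g_i,g'_j\rangle)_{i,j}$ with all $\|g_i\|,\|g'_j\|\le c_0^{-2}$. Let $\hat U$ hold orthonormal eigenvectors of $\hat W$ for its $K$ eigenvalues of largest magnitude.

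3. *Embedding.* Put $Y=(A\circ M_2)\hat U/(\zeta\rho\sqrt n)$, with rows $Y_j^\top$. Let $S$ be the symmetric part of $\hat U^\top Y/\sqrt n$.

4. *Corners.* Find nodes $i_1,\dots,i_K$ for which $R=[Y_{i_1},\dots,Y_{i_K}]$ passes three checks:
   - $\|R\|,\|R^{-1}\|\le C_1$, for a large constant $C_1=C_1(K,c_0)$;
   - fewer than $c_0n/2$ of the vectors $R^{-1}Y_j$ have a coordinate below $-\eta$;
   - for each $k$, at least $c_0n/2$ of these vectors lie within $\eta$ of $\{\lambda e_k:\lambda\ge0\}$.

   Put $B=R^\top S^{-1}R$, $N=\operatorname{diag}(B)^{1/2}$ and $\hat P=N^{-1}BN^{-1}$. Let $\hat x_j$ be a point of $\mathcal X$ nearest to $NR^{-1}Y_j$. If this step fails, or if $\|\hat P\|>2/c_0$, return an arbitrary answer.

5. *Comparisons.* Cover $\mathcal X$ by closed grid cubes of side $\delta$, and choose a representative in $\mathcal X$ for each cube that meets it. Fix an order on the representatives. For each node $i$, compare every two representatives $y_0<y_1$ with $\hat D_i(y_0,y_1)>(1+\zeta)t$. Let $\hat{\mathcal S}_i$ be the part of $\mathcal X$ covered by the cubes whose representatives never lose.

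6. *Output.* Let $\hat\Pi(i,k)$ be the average of the smallest and largest values of $\pi(x)_k$ on $\hat{\mathcal S}_i$. If the set is empty, put $\hat\Pi(i,k)=1/K$.

Step 2 is a semidefinite program. Step 4 examines at most $n^K$ tuples, and Step 5 has $O(n^{K/q})$ representatives. Step 6 consists of linear-fractional programs. The coefficients from Lemma 1(b) form a finite table that does not depend on $n$. Hence the number of operations on real numbers is polynomial in $n$.

## 4 Asymptotic optimality

Define the modulus
$$\omega(t)=\max\big\{\|\pi(x)-\pi(y)\|_\infty:\ x,y\in\mathcal X,\ D(x,y)\le t\big\}.$$
In both theorems, Condition 1 holds, $\epsilon\in(0,1)$ is fixed, $t\to\infty$ and $t\le\log n$.

**Theorem 1.** *Let $\zeta$ be a sufficiently small constant. With high probability, after a relabeling of the communities, Algorithm 1 satisfies the following.*

*(a) $D(x,y)\le(1+\epsilon)t$ for every node $i$ and all $x,y\in\hat{\mathcal S}_i$.*

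*(b) Fewer than $ne^{-t}$ nodes have $x_i\notin\hat{\mathcal S}_i$.*

*Consequently, fewer than $ne^{-t}$ nodes have*
$$\|\hat\Pi(i,:)-\Pi(i,:)\|_\infty>\tfrac12\,\omega\big((1+\epsilon)t\big).$$

The lower bound holds near every given network. Let $\mathcal U$ be the set of laws of $A$ that satisfy (1) with the given $P$, and with types obtained from $X$ by moving at most $n/t^2$ nodes within $\mathcal X$. These networks satisfy Condition 1 with $c_0n/2$ pure nodes per community, and their divergence is $(1+o(1))D$.

**Theorem 2.** *For every estimator $\hat\Pi$, even one that is given $X$ and $P$, there are laws in $\mathcal U$ under which the following holds with probability tending to one. For every relabeling, more than $ne^{-t}$ nodes have*
$$\|\hat\Pi(i,:)-\Pi(i,:)\|_\infty\ge\tfrac12\,\omega\big((1-\epsilon)t\big),$$
*where $\Pi$ is the membership matrix of the observed network.*

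Taking $t=\log n$ shows that the optimal value of $\max_{i,k}|\hat\Pi(i,k)-\Pi(i,k)|$ lies between $\frac12\omega((1-\epsilon)\log n)$ and $\frac12\omega((1+\epsilon)\log n)$. For finitely many membership vectors, we obtain a phase transition.

**Corollary 1.** *Suppose Condition 1 holds and $\pi(\mathcal X)$ is finite. Let $D^*=\min\{D(x,y):\pi(x)\ne\pi(y)\}$.*

*(a) If $D^*\ge(1+\epsilon)\log n$, a polynomial-time algorithm recovers $\Pi$ exactly, up to relabeling, with high probability.*

*(b) If $D^*\le(1-\epsilon)\log n$, every estimator misassigns more than $ne^{-(1+\epsilon)D^*}\ge1$ nodes, with probability tending to one, under some laws in $\mathcal U$ (taken with $t=(1+\epsilon)D^*$). A polynomial-time algorithm misassigns fewer than $ne^{-(1-\epsilon)D^*}$ nodes with high probability.*

**Example 1 (the variance bound of [1]).** Let $p=2$ and $\operatorname{Var}A(i,j)\le\gamma\theta(i)\theta(j)$. With $\Gamma=\frac1n\sum_jPx_jx_j^\top P/\|x_j\|_1$, we have
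$$D(x,y)=\frac{n\rho}{\gamma}\,(x-y)^\top\Gamma(x-y)\,\max_\alpha h_\alpha(\|x\|_1,\|y\|_1).$$
Suppose that $\mathcal X=\{x\ge0:\vartheta_-\le\|x\|_1\le\vartheta_+\}$ with $\vartheta_-<\vartheta_+$, and that $n\rho/\log n\to\infty$. By (4), only nearby types matter. For these,
$$D(x,x+d)\sim \frac{n\rho\,d^\top\Gamma d}{8\gamma\|x\|_1},\qquad \pi(x+d)_k-\pi(x)_k=\frac{(e_k-\pi(x)_k\mathbf 1)^\top d}{\|x\|_1}+O(\|d\|^2).$$
Maximizing over $d$ and then over $x$ gives the optimal entrywise error
$$(1+o(1))\sqrt{\frac{2\gamma\log n}{\vartheta_-\,n\rho}}\ \max_k\max\big\{\|\Gamma^{-1/2}e_k\|,\ \|\Gamma^{-1/2}(\mathbf 1-e_k)\|\big\}.$$
This has the order found in [1]. The constant is exact, and no bound on the largest weight is needed.

**Example 2 (a variance function).** Let $\operatorname{Var}A(i,j)\le V(\Omega(i,j))$. Put $\mu_j=\rho x^\top Px_j$ and $\bar\mu_j=\rho y^\top Px_j$. Then
$$D(x,y)=\max_\alpha\sum_j\Big(\frac{\mu_j-\bar\mu_j}{V(\mu_j)-V(\bar\mu_j)}\Big)^2\Big[(1-\alpha)V(\mu_j)+\alpha V(\bar\mu_j)-V(\mu_j)^{1-\alpha}V(\bar\mu_j)^\alpha\Big],$$
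where terms with equal variances are read as in Proposition 1(a). This covers, for instance, variances proportional to the squared mean, as for Uniform, Exponential, Lognormal and finite-variance Pareto weights. For $V(\mu)=\mu$ it reduces to the Chernoff–Hellinger divergence of [7].

**Example 3 (infinite variance).** Let $\mathbb E|A(i,j)-\Omega(i,j)|^p\le\sigma^p$ for all edges. Then $D(x,y)=\kappa_p\sigma^{-q}\sum_j|\mu_j-\bar\mu_j|^q$. Take $\mathcal X=\{e_1,\dots,e_K\}$ and communities of equal size, with means $\mu_{\rm in}$ within and $\mu_{\rm out}$ between communities. The exact recovery threshold is
$$\frac{|\mu_{\rm in}-\mu_{\rm out}|}{\sigma}=\Big(\frac{K\log n}{2\kappa_p\,n}\Big)^{1-1/p}.$$

**Remark 1 (comparison with the Gaussian criterion).** For $p=2$, the criterion of [13] corresponds in our notation to
$$D_{\rm G}(x,y)=\max_{s\in[0,1]}\frac{s(1-s)}2\sum_j\frac{\rho\,((y-x)^\top Px_j)^2}{s\,v_P(x,x_j)+(1-s)\,v_P(y,x_j)}.$$
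We have $D_{\rm G}\le D\le2D_{\rm G}$. The first inequality follows from
$$\frac{s(1-s)}{su+(1-s)w}\le(\sqrt u+\sqrt w)^{-2}=2h_{1/2}(u,w).$$
The second follows from (7) in Appendix A. For the partition in Example 3, with variance bounds $\sigma_{\rm in}^2$ and $\sigma_{\rm out}^2$, the ratio $D/D_{\rm G}$ equals $2(\sigma_{\rm in}^2+\sigma_{\rm out}^2)/(\sigma_{\rm in}+\sigma_{\rm out})^2$. So neither inequality can be improved.

**Remark 2 (the $\ell_1$ loss).** For $K>2$, the rows produced by Step 6 need not sum to one. One may instead output $\pi(x)$ for any $x\in\hat{\mathcal S}_i$. If $\omega_1$ is the modulus in the $\ell_1$ norm, the same proofs place the optimal node-wise $\ell_1$ error between $\frac12\omega_1((1-\epsilon)\log n)$ and $\omega_1((1+\epsilon)\log n)$. For $K=2$, Step 6 removes this factor of two.

**Remark 3 (unknown noise level).** Suppose $v=\gamma v^\circ$, where $\gamma$ is only known to lie in a compact subinterval of $(0,\infty)$. Run Step 5 with $t=\log n$ for each value in a geometric grid of ratio $1+\zeta$. For each node, intersect the resulting sets in decreasing order of the grid value, and output a point of the last nonempty intersection.

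With high probability, all sets for grid values at least $\gamma$ contain $x_i$, so the output lies in each of them. Its divergence from $x_i$ is then at most $(1+\zeta)^{q-1}(1+\epsilon)\log n$. Thus the exact recovery threshold is attained without knowing $\gamma$.

## 5 Conclusion

Means and moment bounds determine the sharp minimax limit of node-wise recovery in the WDCMM model, and this limit is reached in polynomial time. The result covers signed, sparse and infinite-variance weights. A particular known weight law can be easier than the class that contains it.

Two questions remain. We assume a positive fraction of pure nodes, whereas [1] assumes one per community. With very few pure nodes, the cost of locating the corners may enter the constant. Also, for continuous memberships and $K\ge3$, our bounds fix the $\ell_1$ constant only within a factor of two.

## Appendix A Proofs of Lemma 1 and Proposition 1

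*Proof of Lemma 1.* Let $g_\alpha(\Delta,u,w)$ be the infimum that defines $h_\alpha$, with the right side of the first constraint in (2) replaced by $\Delta\in\mathbb R$. The empty pair gives $g_\alpha(0,u,w)=0$.

The function $H_\alpha$ is nonnegative, convex and positively homogeneous in the pair, and the constraints are linear. Hence $g_\alpha$ is convex and positively homogeneous on $\mathbb R\times(0,\infty)^2$. It is nonincreasing in $u$ and $w$.

It is also locally bounded, uniformly in $\alpha$. To see this, take one atom $z$ with $\nu_1(z)=2\nu_0(z)=\min(u,w)|z|^{-p}$. Choose $z$ to meet the first constraint, and bound $H_\alpha$ by the total mass.

Moving each atom from $z$ to $sz$ and multiplying the masses by $|s|^{-p}$ preserves the moment constraints. It multiplies $\Delta$ by $s|s|^{-p}$ and $H_\alpha$ by $|s|^{-p}$. Therefore
$$g_\alpha(\Delta,u,w)=|\Delta|^qh_\alpha(u,w).$$

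(a) The last identity and the homogeneity of $g_\alpha$ give the homogeneity of $h_\alpha$. Locally bounded convex functions are locally Lipschitz. Concavity in $\alpha$ is inherited from $H_\alpha$. Symmetry follows by exchanging the measures and reflecting $z$.

For the lower bound, use Hölder's inequality, $q\ge2$ and $|\nu_1-\nu_0|\le\nu_0+\nu_1$. Any pair satisfying (2) has
$$1\le(u+w)^{1/p}\Big(\sum_z\frac{(\nu_1-\nu_0)^2}{\nu_0+\nu_1}\Big)^{1/q}\le(u+w)^{1/p}(4H_{1/2})^{1/q}.$$

(b) Let $(a,-b_0,-b_1)$ be a subgradient of $g_\alpha$ at $(1,u,w)$. Monotonicity gives $b_0,b_1\ge0$. By homogeneity, the corresponding linear function lies below $g_\alpha$ and equals it at $(1,u,w)$. So $a-b_0u-b_1w=h_\alpha(u,w)$.

Apply this linear lower bound to the pair with masses $\lambda_0,\lambda_1>0$ at a single point $z\ne0$:
$$(1-\alpha)\lambda_0+\alpha\lambda_1-\lambda_0^{1-\alpha}\lambda_1^\alpha\ge az(\lambda_1-\lambda_0)-b_0|z|^p\lambda_0-b_1|z|^p\lambda_1 .$$
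Equivalently,
$$(1-\alpha)\lambda_0f_0(z)+\alpha\lambda_1f_1(z)\ge\lambda_0^{1-\alpha}\lambda_1^\alpha .$$
Letting either mass tend to infinity shows that $f_0(z),f_1(z)>0$. The choice $\lambda_k=1/f_k(z)$ then proves the claim. The case $z=0$ is trivial.

(c) Symmetry, continuity and the upper bound follow from (a). Some coordinate $k$ of $P(y-x)$ has magnitude at least $c\|y-x\|$. The pure nodes of community $k$, with $\alpha=1/2$, give the lower bound. ∎

*Proof of Proposition 1.* (a) Let $\alpha\in(0,1)$ and let $s$ have the $\mathrm{Beta}(\alpha,1-\alpha)$ law. The substitution $r=s/(1-s)$ gives $\mathbb E[(s\lambda_0+(1-s)\lambda_1)^{-1}]=\lambda_0^{-\alpha}\lambda_1^{\alpha-1}$. Since $\mathbb Es=\alpha$, it follows that
$$(1-\alpha)\lambda_0+\alpha\lambda_1-\lambda_0^{1-\alpha}\lambda_1^\alpha=\mathbb E\,\frac{s(1-s)(\lambda_1-\lambda_0)^2}{s\lambda_0+(1-s)\lambda_1}.\tag{6}$$
For a pair satisfying (2), the Cauchy–Schwarz inequality gives
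$$\sum_z\frac{(\nu_1-\nu_0)^2}{s\nu_0+(1-s)\nu_1}\ge\frac1{su+(1-s)w}.$$
If $u\ne w$, equality holds for the single atom $z=w-u$ with masses $u/z^2$ and $w/z^2$. Hence
$$h_\alpha(u,w)=\mathbb E\,\frac{s(1-s)}{su+(1-s)w},\tag{7}$$
and this extends to $u=w$ by continuity. Now (6) gives the formula. The stated coefficients come from the gradient of $\Delta^2h_\alpha(u,w)$ at $\Delta=1$.

(b) Symmetry and concavity put the maximum at $\alpha=1/2$. By homogeneity, take $u=1$. Write $\nu_0=m(1-r)$ and $\nu_1=m(1+r)$, where $m$ and $r$ are functions of $z$.

The constraints give $\sum m|z|^p\le1$ and $\sum mzr=1/2$. By Hölder's inequality, $\sum m|r|^q\ge2^{-q}$. Therefore
$$H_{1/2}=\sum m\big(1-\sqrt{1-r^2}\big)\ge\inf_{0<r_0<1}\frac{1-\sqrt{1-r_0^2}}{(2r_0)^q}.$$
Each ratio on the right is attained by two atoms $\pm z$ with $z^{p-1}=2r_0$, $m=z^{-p}/2$ and $r=\pm r_0$. For $p<2$, the minimum occurs at $\sqrt{1-r_0^2}=p-1$ and equals $\kappa_p$. For $p=2$, the infimum is $1/8$. ∎

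## Appendix B Proof of Theorem 1

We first control the preliminary estimates. Besides the Bernstein, Hoeffding, Weyl and Davis–Kahan inequalities, we use three standard facts.

- A symmetric $n\times n$ matrix whose entries on and above the diagonal are independent, centered and uniformly bounded has norm $O_{\mathbb P}(\sqrt n)$ [22].
- Grothendieck's inequality [22]: for vectors of norm at most one, $|\sum_{i,j}Z(i,j)\langle g_i,g'_j\rangle|\le2\|Z\|_{\infty\to1}$. Here $\|Z\|_{\infty\to1}=\max_{f,f'\in\{\pm1\}^n}f^\top Zf'$.
- The von Bahr–Esseen inequality [23]: independent centered variables satisfy $\mathbb E|\sum_jZ_j|^p\le2\sum_j\mathbb E|Z_j|^p$ for $1\le p\le2$.

**Lemma 2.** *With high probability, Step 4 succeeds and, after a relabeling of the communities,*
$$\|\hat P-P\|+\frac1n\sum_j\|\hat x_j-x_j\|\le C\eta.$$

*Proof.* **The subspace.** Put $W=XPX^\top$, and let $U$ be an orthonormal basis of its range. Condition 1 gives $cnI\preceq X^\top X\preceq CnI$, so the $K$ nonzero singular values of $W$ are at least $cn$.

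For every matrix $Z$,
$$W\circ Z=\sum_{k,l}P(k,l)\operatorname{diag}(X(:,k))\,Z\,\operatorname{diag}(X(:,l)),$$
so $\|W\circ Z\|\le C\|Z\|$. By the first fact,
$$\|W\circ M_k/\zeta-W\|=O_{\mathbb P}(\sqrt n),\qquad k=1,2.\tag{8}$$

Condition on the split. Since $\mathbb E|A(i,j)|^p\le C\rho$, clipping changes each mean by at most $C\rho\tau^{1-p}=C\rho\delta$. Each clipped entry has variance at most $C\rho\tau^{2-p}=C\tau^2/n$. Bernstein's inequality and a union bound over the $4^n$ pairs of sign vectors give, with high probability,
$$\|(\bar A-\mathbb E\bar A)\circ M_1\|_{\infty\to1}\le Cn\tau=Cn^2\rho\delta .$$
Together with (8) and $\delta\ge n^{-1/2}$, this gives $\|T-W\|_{\infty\to1}=O_{\mathbb P}(n^2\delta)$.

The convex set in Step 2 contains $W$ and is closed under transposition. So $\hat W$ is symmetric, and Grothendieck's inequality gives
$$\|\hat W-W\|_F^2\le\langle T-W,\hat W-W\rangle=O_{\mathbb P}(n^2\delta)=o_{\mathbb P}(n^2).$$
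By the Weyl and Davis–Kahan inequalities, with high probability the $K$ selected eigenvalues have magnitude at least $cn$, and the singular values of $\hat U^\top U$ are at least $1/2$. The entries of $\hat W$ are bounded, so the eigenvector equation shows that each row of $\hat U$ has norm at most $C/\sqrt n$.

**The embedding.** Let $G=\hat U^\top XP/\sqrt n$. Then $\|G\|,\|G^{-1}\|\le C$. Write $Y_j=Gx_j+\xi_j$.

Given the split and the weights in $E_1$, the vector $\xi_j$ is a bias plus a centered sum. By (8), the biases have average norm $O_{\mathbb P}(n^{-1/2})$. By the von Bahr–Esseen inequality, each coordinate of the centered sum has $p$-th absolute moment $O((n\rho)^{1-p})=O(\delta^p)$. Thus
$$\frac1n\sum_j\|\xi_j\|=O_{\mathbb P}(\delta),\qquad S=GP^{-1}G^\top+O_{\mathbb P}(\delta),\tag{9}$$
where the second estimate uses the bound on the rows of $\hat U$. Call $j$ *good* if $\|\xi_j\|\le\sqrt{\delta\eta}$. Since $\delta=o(\eta)$, all but $o(n)$ nodes are good with high probability.

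**The corners.** Choose one good pure node from each community. Then $R=G\Phi+o(\eta)$, where $\Phi$ is diagonal with entries in $[c_0,1/c_0]$. For every good $j$, we have $R^{-1}Y_j=\Phi^{-1}x_j+o(\eta)$. So this tuple passes the three checks.

Now take any tuple that passes, and put $F=R^{-1}G$. Both $F$ and $F^{-1}$ have norm at most $C$, and $R^{-1}Y_j=Fx_j+o(\eta)$ for good $j$.

By the second check, each community has a good pure node with $Fx_j\ge-2\eta$ entrywise. Hence all entries of $F$ are at least $-C\eta$. By the third check, for each $k$ some good node has $Fx_j=\lambda e_k+O(\eta)$ with $\lambda\ge c$. Since $x_j\ge0$, all entries of $F^{-1}$ are at least $-C\eta$ too.

For each $k$, the identity $\sum_lF(k,l)F^{-1}(l,k)=1$ provides an index $l=l(k)$ with $F(k,l)\ge c$ and $F^{-1}(l,k)\ge c$. For $k'\ne k$,
$$0=\sum_{l'}F(k',l')F^{-1}(l',k)\ge F(k',l)F^{-1}(l,k)-C\eta,$$
so $|F(k',l)|\le C\eta$. Therefore $k\mapsto l(k)$ is a permutation. After relabeling, $F=\Psi+O(\eta)$ for a diagonal $\Psi$ with entries in $[c,C]$.

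Since $R=GF^{-1}$, (9) gives $B=\Psi^{-1}P\Psi^{-1}+O(\eta)$. The unit diagonal of $P$ then gives $N=\Psi^{-1}+O(\eta)$. Hence $\hat P=P+O(\eta)$ and $NR^{-1}Y_j=x_j+O(\eta+\|\xi_j\|)$. Moving to a nearest point of $\mathcal X$ at most doubles the last error. ∎

*Proof of Theorem 1.* Condition on the split and on the weights in $E_1\cup E_2$. By Lemma 2 and Hoeffding's inequality, we may assume that the conclusion of Lemma 2 holds and that $|J_i|\ge(1-3\zeta)n$ for all $i$. Relabeling preserves $\mathcal X$, the bounds (1) and the modulus $\omega$. The weights in $E_3$ remain independent and keep their laws. Put
$$d_j=\delta+\|\hat P-P\|+\|\hat x_j-x_j\| .$$
These numbers are bounded by $C$, and their average is at most $C\eta$.

For two representatives, write $\ell=\|y_1-y_0\|/\delta$. Then $|\Delta_j|\le C\ell\delta$ and $\beta_j\le C\ell^q/n$. The numbers $u_j,w_j$ lie in $[c_0,C]$. For small $\zeta$, each community has at least $c_0n/2$ pure nodes $j\in J_i$ with $d_j\le\sqrt\eta$. The argument for (4) therefore gives
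$$c\ell^q\le\hat D_i(y_0,y_1)\le C\ell^q,\tag{10}$$
with constants independent of $\zeta$.

**Part (a).** Let $x,y\in\hat{\mathcal S}_i$ lie in surviving cubes with representatives $y_0,y_1$. If the cubes coincide, then $D(x,y)\le C$ by (4). Otherwise, by symmetry of $D$, assume $y_0<y_1$. Every comparison has a loser, so $\hat D_i(y_0,y_1)\le(1+\zeta)t$. By (10), $\ell^q\le Ct$.

Fix $\alpha$ in the grid. We pass from the sum in (3) to the sum defining $\hat D_i$ in three steps.

- Removing the indices outside $J_i$ changes the sum by at most $C\zeta t$.
- We have $|(y-x)^\top Px_j-\Delta_j|\le C\delta(1+\ell d_j)$. So replacing these differences of means by $\Delta_j$ changes the sum by at most $C(\ell+1)^{q-1}(1+\ell\eta)=o(t)$.
- The arguments of $h_\alpha$ change by at most $C(\zeta+d_j+(t/n)^{1/q})$. By Lemma 1(a), this changes the sum by at most $C\zeta t+o(t)$.

For a nonnegative concave function on $[0,1]$, the maximum over the grid is at least $1-2\zeta$ times the supremum. Hence $D(x,y)\le(1+C\zeta+o(1))t$. This proves (a) for small $\zeta$.

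**Part (b).** Fix $i$, and let $y^*$ represent a cube containing $x_i$. Consider a comparison in which $y^*=y_k$, where $k\in\{0,1\}$. We have
$$|\Omega(i,j)-\rho y_k^\top\hat P\hat x_j|\le C\rho d_j,\qquad v_P(x_i,x_j)\le v_{\hat P}(y_k,\hat x_j)+Cd_j .$$
The first bound gives
$$|\mathbb Ez_j-k\beta_j|\le C\rho|\Delta_j|^{q-1}d_j .$$
Minkowski's inequality, $(q-1)p=q$ and $\rho\le1$ give
$$\mathbb E|z_j|^p\le\beta_j\big(v_P(x_i,x_j)^{1/p}+k\beta_j^{1/q}+Cd_j\big)^p .$$
The right side is at most $\beta_j(u_j+Cd_j)$ if $k=0$, and at most $\beta_j(w_j+Cd_j)$ if $k=1$.

Substitute these bounds into $\mathbb Ef_{kj}(z_j)$, using $b_{kj}\ge0$ and $1+s\le e^s$. The coefficients come from a finite table. By independence,
$$\log\mathbb Ee^{\Lambda_k}\le O(1)\sum_j\rho|\Delta_j|^{q-1}d_j=O(\ell^{q-1}\eta/\delta).$$
Since the comparison is made, (10) gives $\ell\ge ct^{1/q}$. Also $\eta/\delta\le t^{1/(2q)}$. So the last bound is $o(\hat D_i)$, uniformly over nodes and comparisons. By (5) and Markov's inequality, $y^*$ loses this comparison with probability at most $e^{-(1-o(1))\hat D_i}$.

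By (10), for $s\ge1$ at most $Cs^{K/q}$ opponents of $y^*$ have $\hat D_i\le s$. Therefore
$$\mathbb P(x_i\notin\hat{\mathcal S}_i)\le\sum_{m\ge0}C\big((1+\zeta)t+m+1\big)^{K/q}e^{-(1-o(1))((1+\zeta)t+m)}=o(e^{-t}).$$
Markov's inequality, applied to the number of such nodes, proves (b).

Finally, (a) shows that each coordinate of $\pi$ varies by at most $\omega((1+\epsilon)t)$ on $\hat{\mathcal S}_i$. If $x_i\in\hat{\mathcal S}_i$, the output of Step 6 is within half of this amount of the truth. ∎

## Appendix C Proof of Theorem 2

It suffices to prove the claim along a further subsequence of any given subsequence. Let $y_0,y_1\in\mathcal X$ attain $\omega((1-\epsilon)t)$. We may assume that this value is positive, since otherwise the claim is trivial. By (4),
$$\rho\|y_1-y_0\|^q\le Ct/n.\tag{11}$$
Put $m=\lfloor n/t^2\rfloor$. Give each node $i\le m$ the type $y_{k_i}$, where the labels $k_i$ are independent and uniform on $\{0,1\}$. The other nodes keep their types.

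**Choosing the jump rates.** For $j>m$, put $\Delta_j=(y_1-y_0)^\top Px_j$ and $\beta_j=\rho|\Delta_j|^q\le Ct/n$. Obtain $u_j,w_j$ by rounding $v_P(y_0,x_j)-\zeta$ and $v_P(y_1,x_j)-\zeta$ down to multiples of a small constant $\zeta$. By Lemma 1(a), we can choose $\zeta$ so that
$$\sup_\alpha\sum_{j>m}\beta_jh_\alpha(u_j,w_j)\le(1-3\epsilon/4)t .$$

There are finitely many possible values of $(u_j,w_j)$. Pass to a subsequence along which $t^{-1}\sum_{j:(u_j,w_j)=(u,w)}\beta_j$ converges for each value $(u,w)$, and call the limit $\bar\beta_{uw}$.

Consider $\sum_{u,w}\bar\beta_{uw}H_\alpha(\nu_0^{uw},\nu_1^{uw})$, where each pair satisfies (2). This function is continuous and concave in $\alpha\in[0,1]$, and convex on the convex set of such collections of pairs. Under these hypotheses, Fan's minimax theorem [24] lets us exchange the maximum over $\alpha$ and the infimum over collections. So there are pairs, not depending on $n$, such that for all large $n$,
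$$\max_\alpha\sum_{j>m}\beta_jH_\alpha(\nu_{0j},\nu_{1j})\le(1-2\epsilon/3)t,\qquad\text{where }\nu_{kj}=\nu_k^{u_jw_j}.\tag{12}$$

**The weight laws.** Given the labels, generate the weights independently as follows.

Suppose $i\le m<j$ and $\Delta_j\ne0$. Let $Z_{ij}$ equal $z$ with probability $\beta_j\nu_{k_ij}(z)$, and let it be zero otherwise. Put
$$A(i,j)=\mu_j+Z_{ij}/r_j,\qquad r_j=\operatorname{sgn}(\Delta_j)|\Delta_j|^{q-1}.$$
By (2), the means under the two labels differ by $\beta_j/r_j=\rho\Delta_j$. So a single constant $\mu_j$ makes both means correct. The $p$-th absolute moment of $Z_{ij}/r_j$ is at most $\rho u_j$ under label $0$ and at most $\rho w_j$ under label $1$. Centering changes its $L^p$ norm by $O(\rho|\Delta_j|)=O(\rho^{1/p}\beta_j^{1/q})=o(\rho^{1/p})$. The slack $\zeta$ therefore ensures (1).

If $i\le m<j$ and $\Delta_j=0$, or if $i,j>m$, put $A(i,j)=\Omega(i,j)$. This value does not depend on the labels.

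If $i<j\le m$, put $\mu=\rho y_0^\top Py_0$ and $\lambda=C_2t/n$. Let
$$A(i,j)=\mu+\chi_{ij}(\Omega(i,j)-\mu)/\lambda,\qquad\chi_{ij}\sim\mathrm{Bernoulli}(\lambda).$$
The mean is correct. The $p$-th central moment is at most
$$2\lambda^{1-p}|\Omega(i,j)-\mu|^p\le C\rho\big(\rho\|y_1-y_0\|^q/\lambda\big)^{p-1}.$$
By (11), this is at most $c_0\rho$ for a large constant $C_2$. Thus every choice of labels gives a law in $\mathcal U$.

**The error at one node.** Let $F_k$ be the probability mass function of $(A(i,j))_{j>m}$ when $k_i=k$. The two functions have the same finite support. By (12),
$$\varphi(\alpha):=-\log\sum F_0^{1-\alpha}F_1^\alpha=\sum_{j>m}\big[\beta_jH_\alpha(\nu_{0j},\nu_{1j})+O(\beta_j^2)\big]\le(1-\epsilon/2)t .$$
The function $\varphi$ is smooth and vanishes at $0$ and $1$, so $\varphi'(\alpha)=0$ for some $\alpha\in(0,1)$. At this $\alpha$, let $Q=e^{\varphi(\alpha)}F_0^{1-\alpha}F_1^\alpha$ and $\mathcal L=\log(F_1/F_0)$.

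The law $Q$ is a product law, and $\mathbb E_Q\mathcal L=-\varphi'(\alpha)=0$. The $j$-th summand of $\mathcal L$ is $O(1)$ with $Q$-probability $O(\beta_j)$, and it is $O(\beta_j)$ otherwise. Hence $\mathbb E_Q\mathcal L^2=O(t)$. By Jensen's inequality, the Bayes error for one label is
$$e^*=\frac12\sum\min(F_0,F_1)\ge\frac12e^{-\varphi(\alpha)}\,\mathbb E_Qe^{-|\mathcal L|}\ge\frac12e^{-\varphi(\alpha)-O(\sqrt t)}\ge e^{-(1-\epsilon/3)t}.$$

**The number of errors.** Let $I$ be the set of nodes $i\le m$ with $\chi_{ij}=0$ for every other $j\le m$. Each $i\le m$ falls outside $I$ with probability at most $m\lambda=o(1)$. So $|I|\ge m/2$ with probability tending to one.

Reveal all $\chi_{ij}$ and the labels outside $I$, and condition on them. The remaining data are the rows $(A(i,j))_{j>m}$ for $i\in I$. The label–row pairs are independent and identically distributed.

Fix an estimator and a relabeling. Guess $k_i$ by choosing whichever of $\pi(y_0),\pi(y_1)$ is closer to $\hat\Pi(i,:)$ in the maximum norm. A wrong guess implies an error of at least $\frac12\omega((1-\epsilon)t)$.

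Given the rows, the labels in $I$ are independent. Each guess is wrong with probability at least the smaller of the two posterior probabilities for that node. These smaller probabilities are independent and have mean $e^*$. So the number of wrong guesses stochastically dominates a $\mathrm{Binomial}(|I|,e^*)$ variable. When $|I|\ge m/2$, its mean is at least
$$ne^{-t}\cdot\frac{e^{\epsilon t/3}}{3t^2}.$$
The first factor is at least one and the second tends to infinity. Hence there are more than $ne^{-t}$ wrong guesses with probability tending to one, uniformly over estimators.

A union bound covers the $K!$ relabelings. Some fixed choice of labels has a failure probability at least as large as the average over labels, which proves the theorem. ∎

## Appendix D Proof of Corollary 1

Distinct membership vectors correspond to finitely many disjoint compact subsets of $\mathcal X$. So (4) gives $cn\rho\le D^*\le Cn\rho$. Also $\omega(s)=0$ for $s<D^*$, and $\omega(D^*)>0$.

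Part (a) is Theorem 1 with $t=\log n$ and accuracy $\epsilon/2$. The lower bound in (b) is Theorem 2 with $t=(1+\epsilon)D^*$ and accuracy $\epsilon/(1+\epsilon)$.

For the upper bound in (b), run Algorithm 1 with accuracy $\epsilon/3$ at every level $t=(1+\epsilon/3)^{-k}\log n$, $k\ge0$, that lies in $[cn\rho/2,Cn\rho]$. The number of levels is bounded, so Theorem 1 holds for all of them with high probability. Use the largest level at which $\pi$ takes at most one value on each $\hat{\mathcal S}_i$.

By Theorem 1(a), every level below $D^*/(1+\epsilon/3)$ has this property. The chosen level is therefore at least $D^*/(1+\epsilon/3)^2\ge(1-\epsilon)D^*$. At this level, every node with $x_i\in\hat{\mathcal S}_i$ is assigned correctly, and Theorem 1(b) bounds the number of other nodes. ∎
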